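# RETROSPECTIVE AVERAGING FOR ENERGY STORAGE SCHEDULING: DIMENSION-FREE $L^p$ TRACKING OF THE OFFLINE OPTIMUM FROM SAMPLED FORECASTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online scheduling of $n$ lossless storage units under noisy forecasts. An online schedule cannot be closer to the offline optimum than the best causal estimate of that optimum. The best estimates of storage content and of charging power are generally incompatible, because the content must be the running sum of the power. We show that this costs only a constant factor. Our algorithm, Retrospective Averaging Receding Horizon Control (RARHC), solves one offline problem per period, for a scenario drawn from the true conditional law of the data. For $1<p<\infty$, it tracks every linear functional of the optimal content and power within a factor $c_p$ of the best estimation error, measured in $L^p$ over time and scenarios. The factor is independent of the dimension, the horizon, the costs and the law of the data. For $p\ge2$ we determine the trade-off between the two errors up to absolute constants. We deduce a regret guarantee for smooth, strongly convex costs and a storage sizing rule that tolerates rare violations. For time-invariant $\ell_p^p$ costs with adversarial targets and $p\ge2$, we prove that the optimal competitive ratio over all dimensions and horizons is $\Theta(p)^p$; this last upper bound is nonconstructive.

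*Key words and phrases.* Online optimization, energy scheduling, noisy forecasts, receding horizon control, competitive ratio.

## 1. Introduction.

A household with photovoltaic (PV) panels and an energy storage system (ESS) must decide how much to charge before it knows future prices, loads and sunshine. When many households share a network, these decisions are coupled. Capacity limits involve the storage content $s_t$. Purchases, degradation and line flows involve the charging power $r_t=s_t-s_{t-1}$.

Yang, Ying and Min [21] formulated PV-ESS scheduling in these variables and proposed Average Receding Horizon Control (ARHC), which averages the decisions that $W$ consecutive plans make for the same period. Their aim was a guarantee that survives in high dimension. Their analysis assumes exact look-ahead, and they asked what happens under forecast noise.

With noise, a new forecast also changes our opinion of what should have been done in the past. Correcting the content at once produces spikes in the power, while never correcting it lets the content drift. The right speed of correction depends on how long the mistake took to build up. In a network, different lines and batteries see many such time scales at once.

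It is therefore natural to ask how much harder it is to *follow* the offline optimum than to *estimate* it, and whether the gap grows with the network or the horizon.

### 1.1. Contribution of this paper.

We propose RARHC, which averages consecutive plans over a window that grows with the age of the decision. It assumes lossless storage and one sample per period from the true conditional law of the data. The data may be arbitrarily correlated.

Firstly, for $1<p<\infty$, RARHC tracks all linear functionals of the optimal content and power within a factor $c_p$ of their $L^p$ estimation errors (Theorem 3.1). One schedule does this for all batteries, all lines and all $p$ simultaneously. The offline problem need not be convex.

Secondly, for $p\ge2$ a parameter $\gamma$ trades a factor $O(p/\sqrt\gamma)$ in the content against a correction of relative size $O(p\sqrt\gamma)$ in the power. No online policy improves both by more than an absolute constant (Theorem 3.5).

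Finally, we give three applications, with constants independent of dimension and horizon.

- For unconstrained costs whose scalar terms have curvature in $[1,\kappa]$, the expected regret of RARHC is within a factor $O(\kappa)$ of that of the best online policy (Corollary 1).
- In a PV-ESS network with lines enlarged by $1+\varepsilon$ and batteries by $O(\varepsilon^{-1}\log^2(2/\delta))$, each limit fails in at most an expected fraction $\delta$ of the periods (Corollary 2).
- For time-invariant $\ell_p^p$ costs with adversarial targets, there exists a deterministic algorithm that uses no forecast and has a competitive ratio depending only on $p$. For $p\ge2$ the best such ratio is $\Theta(p)^p$ (Theorem 4.1).

### 1.2. Related work.

Averaging of plans goes back to Averaging Fixed Horizon Control [12]. The works [3, 4] analyze it and its variants under a linear model of forecast noise. The regret bounds of [13] allow general prediction errors, but require decaying perturbation bounds whose rates depend on the conditioning of the problem. Solving scenario problems and aggregating their solutions is classical [17, 20].

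If the shape of the cost may change in every period, the optimal competitive ratio with Euclidean switching cost lies between $\Omega(\sqrt n)$ and $O(n)$ [6, 18]. With $m$-strongly convex costs and squared Euclidean switching cost, it is $\Theta(m^{-1/2})$ as $m\to0$ [9]. For a given quadratic cost, optimal trackers and optimal competitive controllers are known [1, 8]. Thus the main interest of Theorem 4.1 is the case $p\neq2$.

The extra resources needed by a causal operator were named the price of causality in [11]. Lyapunov methods give additive guarantees for storage networks [16], and the fluctuation bound of [19] has a constant that depends on the network. To our knowledge, no earlier result gives a network-independent comparison with the estimation error.

Our main estimate is in the spirit of Krylov's parabolic Littlewood–Paley inequality [10] and is built from the classical inequalities listed in Section 3.2. The lower bound uses a block argument for Rademacher sums from [14].

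## 2. Problem formulation.

A schedule is a sequence $s_1,\dots,s_T\in\mathbb R^n$, with $s_0$ fixed and $r_t=s_t-s_{t-1}$. The model of [21], with line limits added, is

$$
\begin{aligned}
\min_{\mathbf s}\quad &\sum_{t=1}^T f_t(r_t),\qquad f_t(r)=\sum_{i=1}^n\big[(\xi_t+\sigma)(d_{t,i}+r_i)_++\pi|r_i|-\sigma r_i\big],\\
\text{s.t.}\quad &0\le s_{t,i}\le C_i,\qquad |\langle v_j,r_t\rangle+g_{t,j}|\le1\qquad\text{for all }t,i,j.
\end{aligned}\tag{1}
$$

Here $\xi_t\in[0,\xi_{\max}]$ is the price, $d_t$ is the net load, and $\pi,\sigma\ge0$ are the degradation and surplus penalties. The fixed vector $v_j$ describes how charging loads line $j$, and $g_{t,j}$ is the flow caused by the net load.

The data are random. The information available in period $t$, including all forecasts, is a $\sigma$-field $\mathcal F_t$, with $\mathcal F_1\subset\dots\subset\mathcal F_T$. The data of period $t$ are $\mathcal F_t$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

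Let $\mathbf s^*$ be a measurable choice of offline optimum, with increments $\mathbf r^*$. Section 3 uses nothing about (1), so there $\mathbf s^*$ may be any random schedule.

An *online policy* chooses $s_t$ using $\mathcal F_t$ and random seeds $U_1,\dots,U_t$. The seeds are independent of each other and of $(\mathcal F_T,\mathbf s^*)$.

**Assumption (scenario forecasts).** In period $a$, using $\mathcal F_a$ and $U_a$, we can produce a *plan* $\mathbf s^{(a)}$ whose conditional law given $\mathcal F_a$ is that of $\mathbf s^*$.

To obtain a plan, one draws the future data from their conditional law, appends them to the observed past, and solves the offline problem from period 1. Write $\mathbf r^{(a)}$ for its increments, and set $\hat s_t=s^{(t)}_t$ and $\hat r_t=r^{(t)}_t$. Given $\mathcal F_t$, the vector $\hat r_t$ has the law of $r_t^*$. Hence it obeys the line limits and has the same expected cost as $r_t^*$.

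For a real random sequence $Y$, define

$$
\|Y\|_p=\Big(\sum_{t=1}^T\mathbb E|Y_t|^p\Big)^{1/p},\qquad
\operatorname{err}_p(Y)=\inf\{\|Y-A\|_p:\ A_t\text{ is }\mathcal F_t\text{-measurable}\}.
$$

Conditioning on the seeds shows that every online policy satisfies, for every $u\in\mathbb R^n$,

$$
\|\langle u,\mathbf s-\mathbf s^*\rangle\|_p\ge\operatorname{err}_p\langle u,\mathbf s^*\rangle,\qquad
\|\langle u,\mathbf r-\mathbf r^*\rangle\|_p\ge\operatorname{err}_p\langle u,\mathbf r^*\rangle.\tag{2}
$$

Our goal is one policy that reverses all these inequalities up to a constant. Below, $\|\cdot\|_{L^p}$ is the norm of a single random variable, and $\lesssim$ hides only absolute constants.

## 3. Receding Horizon methods.

We first explain why a fixed averaging window is not enough. We then present RARHC, its analysis and a matching lower bound.

### 3.1. Averaging over a fixed window.

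The averaging rule of ARHC, applied to our plans, is $s_t=\frac1W\sum_{a=t-W+1}^t s_t^{(a)}$ for $t\ge W$. Let $T=2\ell$ and $W\le\ell$. Let $\theta_1,\theta_2,\dots$ be independent uniform signs, with $\theta_t$ revealed in period $t+1$. Consider two batteries with

$$s^*_{t,1}=\theta_1+\dots+\theta_t,\qquad s^*_{t,2}=\theta_\ell\min(t/\ell,1).$$

The content of the first is always known to within 1. Given the signs, the rule misses it on average by $\sum_{0\le j<W}(1-j/W)\theta_{t-j}$, which has size of order $\sqrt W$.

The power of the second has $\operatorname{err}_2=\ell^{-1/2}$. The rule makes on average a unit correction in periods $\ell+1,\dots,\ell+W$, so its error is at least $W^{-1/2}$.

For every such $W$, one of the bounds in (2) is therefore missed by a factor of order at least $T^{1/4}$.

### 3.2. Retrospective Averaging Receding Horizon Control.

Fix $\gamma\in(0,1/2]$ and put

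$$h(\tau)=1+\gamma\tau,\qquad \lambda(j,H)=\frac{\min\{1,(H-j)_+\}}{H}\quad(j=0,1,\dots).$$

The weights $\lambda(\cdot,H)$ average the first $H$ terms of a sequence, with a fractional last term. In period $t$, RARHC reassesses each period $b\le t$ by averaging the first $h(t-b)$ plans made from period $b$ onward. It then moves to the content that these reassessed decisions would have produced.

---

**Algorithm 1** Retrospective Averaging Receding Horizon Control

**Inputs:** $s_0$, $\gamma$

**for** $t=1$ to $T$ **do**

*I) Draw a scenario and compute the plan* $\mathbf s^{(t)}$.

*II) Reassess the past.* For $b=1,\dots,t$, set $\bar r_{t,b}\leftarrow\sum_{a=b}^t\lambda(a-b,h(t-b))\,r_b^{(a)}$.

*III) Update the content.* Set $s_t\leftarrow s_0+\sum_{b=1}^t\bar r_{t,b}$.

**end for**

**Outputs:** $s_t$ at time $t=1,\dots,T$.

---

The weights in step II sum to one because $h(t-b)\le t-b+1$.

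**Theorem 3.1.** *Assume scenario forecasts, let $\mathbf s^*$ have finite $p$-th moments, and let $\mathbf s$ be the output of RARHC. The following hold for every $n$, $T$ and $u\in\mathbb R^n$.*

*(i) If $2\le p<\infty$, then, with an absolute constant $c_0\ge1$,*

$$
\|\langle u,\mathbf s-\mathbf s^*\rangle\|_p\le \frac{c_0\,p}{\sqrt\gamma}\operatorname{err}_p\langle u,\mathbf s^*\rangle,\qquad
\|\langle u,\mathbf r-\hat{\mathbf r}\rangle\|_p\le c_0\,p\sqrt\gamma\,\operatorname{err}_p\langle u,\mathbf r^*\rangle.\tag{3}
$$

*(ii) If $\gamma=1/2$ and $1<p<\infty$, then*

$$
\|\langle u,\mathbf s-\mathbf s^*\rangle\|_p\le c_p\operatorname{err}_p\langle u,\mathbf s^*\rangle,\qquad
\|\langle u,\mathbf r-\mathbf r^*\rangle\|_p\le c_p\operatorname{err}_p\langle u,\mathbf r^*\rangle,\tag{4}
$$

*where $c_p$ depends only on $p$, and $c_p\lesssim p$ for $p\ge2$.*

The proof uses Doob's maximal inequality, Riesz–Thorin interpolation and the following results. In (T1) and (T2), $(D_a)$ is a martingale difference sequence.

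- **(T1)** [2] For $1<p<\infty$, the $L^p$ norms of $\sum D_a$ and $(\sum D_a^2)^{1/2}$ agree within the factor $\max\{p-1,1/(p-1)\}$.
- **(T2)** [15, Theorem 4.1] If $V$ is the sum of the conditional variances and $p\ge2$, then $\|\sum D_a\|_{L^p}\lesssim\sqrt p\,\|V^{1/2}\|_{L^p}+p\,\|\max_a|D_a|\|_{L^p}$.
- **(T3)** Let $MF(t)$ be the supremum of the averages of $|F|$ over integer intervals containing $t$. Then $\|MF\|_{\ell^q}\lesssim\|F\|_{\ell^q}$ for $q\ge2$. For $1<p<\infty$, the $\ell^p$ norm of $(\sum_a(MF_a)^2)^{1/2}$ is at most that of $(\sum_aF_a^2)^{1/2}$ times a constant depending only on $p$ [5].
- **(T4)** Hardy's inequality: $\sum_{m\ge1}\big(\frac1m\sum_{0\le j<m}|x_j|\big)^2\le4\sum_jx_j^2$.
- **(T5)** [7] Let $Q_a\ge0$ be adapted to a filtration $(\mathcal G_a)$. If $\mathbb E[\sum_{a'\ge a}Q_{a'}\mid\mathcal G_a]\le\mathbb E[\Xi\mid\mathcal G_a]$ for all $a$, then $\|\sum Q_a\|_{L^q}\le q\|\Xi\|_{L^q}$ for $q\ge1$.

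The first lemma shows that the corrections to the content and to the power have the same form. Call functions $k_\tau:\mathbb Z\to\mathbb R$, $\tau=0,1,\dots$, *admissible* if $k_0=0$ and

$$
|k_\tau(j)|\le\frac{\mathbf 1\{0\le j<2h(\tau)\}}{h(\tau)},\qquad
\sum_j|k_\tau(j)-k_{\tau+1}(j-1)|\le\frac6{h(\tau)}.\tag{5}
$$

For a family of sequences $Y^{(\cdot)}=(Y^{(1)},\dots,Y^{(T)})$, put

$$Z_t(k,Y^{(\cdot)})=\sum_{a=1}^{t-1}\sum_{b=1}^ak_{t-a}(a-b)\big(Y^{(a)}_b-Y^{(a+1)}_b\big).$$

**Lemma 3.2.** *There are admissible families $k$ and $k'$ such that*

$$s_t-\hat s_t=Z_t(k,\mathbf s^{(\cdot)}),\qquad r_t-\hat r_t=\gamma\,Z_t(k',\mathbf r^{(\cdot)}).$$

*Proof.* Let $\omega_\tau(j)=\min\{1,(j+1)/h(\tau+j)\}$ for $j\ge0$, and $\omega_\tau(j)=0$ for $j<0$. These are the partial sums of the weights in step II. Summation by parts in $a$ gives

$$\bar r_{t,b}=r_b^{(t)}+\sum_{a=b}^{t-1}\omega_{t-a}(a-b)\big(r_b^{(a)}-r_b^{(a+1)}\big).\tag{6}$$

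Since $\omega_0(j)=1$ for $j\ge0$, the same formula with $\omega_{t-1-a}$ in place of $\omega_{t-a}$ gives $\bar r_{t-1,b}$ for $b<t$. Set $k_0=k_0'=0$ and, for $\tau\ge1$,

$$k_\tau(j)=\omega_\tau(j)-\omega_\tau(j-1),\qquad \gamma k'_\tau(j)=\omega_\tau(j)-\omega_{\tau-1}(j).$$

Summing (6) over $b$ and then summing by parts in $b$ yields the first identity, because all plans start at $s_0$. Subtracting the two versions of (6) and summing over $b$ yields the second.

To check (5), fix $\tau\ge1$ and write $h=h(\tau)$ and $H=h+\gamma j$. Both kernels vanish for $j<0$. They also vanish for $j\ge2h$, since then $j\ge H$. We have $k_\tau(0)=1/h$, and for $j\ge1$,

$$0\le k_\tau(j)\le\frac{j+1}H-\frac j{H-\gamma}=\frac{h-\gamma}{H(H-\gamma)}\le\frac1h.$$

Also $(1-\gamma/H)\,\omega_{\tau-1}(j)\le\omega_\tau(j)\le\omega_{\tau-1}(j)$ for $j\ge0$, so $|k_\tau'(j)|\le1/h$. This proves the first condition, which implies the second one at $\tau=0$.

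Now put $\Lambda_\tau(j)=\omega_\tau(j)-\omega_{\tau+1}(j-1)$. This is zero for $j<0$. For $j\ge0$ it equals $\lambda(j,H)$, which decreases from $1/h$ to $0$. Hence

$$\sum_j|k_\tau(j)-k_{\tau+1}(j-1)|=\sum_j|\Lambda_\tau(j)-\Lambda_\tau(j-1)|=2/h.$$

With $\chi(x)=\min\{1,x_+\}$ and $j\ge0$, we also have

$$
\gamma|k'_\tau(j)-k'_{\tau+1}(j-1)|=|\Lambda_\tau(j)-\Lambda_{\tau-1}(j)|
\le\frac{\chi(H-j)-\chi(H-\gamma-j)}H+\frac{\gamma\,\chi(H-\gamma-j)}{H(H-\gamma)}.
$$

The first term is at most $\gamma/h$ and vanishes unless $0<H-j<1+\gamma$. This holds for at most three $j$, since $H-j$ decreases by at least $1/2$ per step. The second term is at most $\gamma/(h(h-\gamma))$ and vanishes unless $j<2(h-\gamma)$, which holds for at most $3(h-\gamma)$ values of $j$. The total is at most $6\gamma/h$. □

In the next two lemmas, $k$ is admissible and $Y$ is a real random sequence with $\|Y\|_p<\infty$, extended by zero outside $\{1,\dots,T\}$. We first bound the error caused by drawing only one scenario per period.

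**Lemma 3.3.** *Suppose $(Y^{(a)}_b)_{b\le a}$ is determined by $\mathcal F_a$ and $U_a$, and has the conditional law of $(Y_b)_{b\le a}$ given $\mathcal F_a$. Let $N^{(a)}_b=Y^{(a)}_b-\mathbb E_aY_b$. Then*

$$\|Z(k,N^{(\cdot)})\|_p\lesssim p\,\gamma^{-1/2}\|Y\|_p\qquad(p\ge2).$$

*For $1<p<2$, the bound holds with a factor depending only on $p$ and $\gamma$.*

*Proof.* Regrouping gives $Z_t=\sum_{a=1}^t\eta_{t,a}$, where

$$\eta_{t,a}=\sum_{b=1}^a\big[k_{t-a}(a-b)-k_{t-a+1}(a-b-1)\big]N^{(a)}_b.$$

Given $\mathcal F_T$, these terms are independent over $a$ and have mean zero. Moreover $\|N^{(a)}_b\|_{L^p}\le2\|Y_b\|_{L^p}$. For each $\tau\ge0$, Young's inequality and (5) therefore give

$$\Big(\sum_{t>\tau}\|\eta_{t,t-\tau}\|_{L^p}^p\Big)^{1/p}\le\frac{12}{h(\tau)}\|Y\|_p.$$

Let $q=\min(p,2)$. By (T1) and Minkowski's inequality,

$$\|Z\|_p\le12\max\Big\{p-1,\frac1{p-1}\Big\}\Big(\sum_{\tau\ge0}h(\tau)^{-q}\Big)^{1/q}\|Y\|_p.$$

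The sum is at most $1+1/(\gamma(q-1))$. □

The main estimate concerns the error caused by forecast revisions. All time scales contribute to it, and the point is that their number does not enter the bound.

**Lemma 3.4.** *Let $\bar Y^{(a)}_b=\mathbb E_aY_b$. The conclusions of Lemma 3.3 also hold for $Z(k,\bar Y^{(\cdot)})$.*

*Proof.* Put $\Delta_{a,b}=\mathbb E_{a+1}Y_b-\mathbb E_aY_b$ and $\zeta_{t,a}=\sum_jk_{t-a}(j)\Delta_{a,a-j}$. For each $t$, $Z_t=-\sum_{a<t}\zeta_{t,a}$ is a sum of martingale differences. By orthogonality,

$$\sum_{a'\ge a}\mathbb E_a\Delta_{a',b}^2\le\mathbb E_aY_b^2.\tag{7}$$

For $\tau=t-a$, the integer interval $(a-2h(\tau),t]$ has at most $2h(\tau)/\gamma$ points. So for any sequence $F$,

$$\frac1{h(\tau)}\sum_{0\le j<2h(\tau)}|F_{a-j}|\le\frac2\gamma MF(t).\tag{8}$$

*Case $1<p<2$.* By (5) and (8), $|\zeta_{t,a}|\le\frac2\gamma(M\Delta_{a,\cdot})(t)$. Apply (T1) for each $t$, then the vector-valued inequality in (T3) for each outcome, and finally (T1) to the martingale $(\mathbb E_aY_b)_a$ for each $b$. This gives the claim.

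*Case $p=2$.* Define

$$R_a(\tau)=\frac4{h(\tau)}\sum_{0\le j<8h(\tau)}|\Delta_{a,a-j}|.$$

This is at most 36 times the average of the first $m=\lceil8h(\tau)\rceil$ terms. Each $m$ arises from at most $1/\gamma$ values of $\tau$. Hence (T4) gives, for every $\tau_0$,

$$\sum_{1\le\tau\le\tau_0}R_a(\tau)^2\lesssim\frac1\gamma\sum_{0\le j<8h(\tau_0)}\Delta_{a,a-j}^2.\tag{9}$$

Since $|\zeta_{t,a}|\le R_a(t-a)$, (9) and (7) give $\|Z\|_2^2=\sum_{t,a}\mathbb E\zeta_{t,a}^2\lesssim\gamma^{-1}\|Y\|_2^2$.

*Case $p\ge4$.* By padding with zeros and keeping the filtration constant, we may assume that $T$ is a power of two. Regard $t$ as uniform on $\{1,\dots,T\}$ and independent of everything else. We reveal its location gradually.

For $a<t$, let $I_a$ be the longest dyadic interval $I\ni t$ with $\min I-|I|\ge a$. For $a\ge t$, let $I_a=\{t\}$. For fixed $a$ the possible intervals $I_a$ partition $\{1,\dots,T\}$, and the partitions become finer as $a$ grows. So $\mathcal G_a=\mathcal F_a\vee\sigma(I_a)$ is a filtration. For $a<t$ the dyadic parent of $I_a$ fails the defining condition, whence

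$$|I_a|\le t-a<4|I_a|.$$

Set $Q_a=0$ for $a\ge t$. For $a<t$, set

$$Q_a=\mathbb E_a\Big(\frac1{h(|I_a|)}\sum_{0\le j<2h(4|I_a|)}|\Delta_{a,a-j}|\Big)^2,$$

where $\mathbb E_a$ acts with $t$ held fixed. Then $Q_a$ is $\mathcal G_a$-measurable. Since $h(4x)\le4h(x)$,

$$\mathbb E_a\zeta_{t,a}^2\le Q_a\le\mathbb E_aR_a(t-a)^2.\tag{10}$$

Fix a value $I$ of $I_a$ with $\min I>a$, and let $J$ be the integer interval $(a-8h(4|I|),\max I]$. Then $J\supset I$ and $|J|\le28|I|$. On $\{I_a=I\}$, (10), (9) and (7) give

$$
\mathbb E\Big[\sum_{a'\ge a}Q_{a'}\,\Big|\,\mathcal G_a\Big]
\le\frac1{|I|}\sum_{a'\ge a}\ \sum_{t'\in I,\,t'>a'}\mathbb E_aR_{a'}(t'-a')^2
\lesssim\frac1{\gamma|I|}\sum_{b\in J}\mathbb E_aY_b^2
\lesssim\frac1\gamma\,\mathbb E\big[M(Y^2)(t)\mid\mathcal G_a\big].
$$

On $\{t\le a\}$ the left side is zero. Let $V_t=\sum_{a<t}\mathbb E_a\zeta_{t,a}^2$. Applying (T5) and (T3) with $q=p/2$, we obtain

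$$\|V^{1/2}\|_p\lesssim\sqrt{p/\gamma}\;\|Y\|_p.\tag{11}$$

Next, $\sum_j|k_\tau(j)|\le3$ by (5). The Cauchy–Schwarz inequality and (8) thus give

$$\Big|\sum_jk_{t-a}(j)Y_{a-j}\Big|\le\big(6M(Y^2)(t)/\gamma\big)^{1/2}.$$

The increment $\zeta_{t,a}$ is $\mathbb E_{a+1}-\mathbb E_a$ applied to the sum on the left. By Doob's inequality and (T3),

$$\big\|\max_a|\zeta_{\cdot,a}|\big\|_p\lesssim\gamma^{-1/2}\|Y\|_p.\tag{12}$$

Apply (T2) for each $t$ and take the $\ell^p$ norm over $t$. By (11) and (12), $\|Z\|_p\lesssim p\gamma^{-1/2}\|Y\|_p$.

*Case $2<p<4$.* The map $Y\mapsto Z$ is linear, so the claim follows by interpolation. □

We can now prove Theorem 3.1.

*Proof.* Let $X$ be $\langle u,\mathbf s^*\rangle$ or $\langle u,\mathbf r^*\rangle$. Let $X^{(a)}$ be the same functional of plan $a$, and let $\hat X_t=X_t^{(t)}$. Take any adapted $A$ with $\|A\|_p<\infty$, and put $Y=X-A$ and $Y_b^{(a)}=X_b^{(a)}-A_b$.

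For $b\le a$, $A_b$ is $\mathcal F_a$-measurable, so the hypothesis of Lemma 3.3 holds. Since $A$ cancels in the differences that define $Z$,

$$Z(k,X^{(\cdot)})=Z(k,N^{(\cdot)})+Z(k,\bar Y^{(\cdot)}).$$

Apply Lemmas 3.3 and 3.4 and take the infimum over $A$. For every admissible $k$ and $p\ge2$,

$$\|Z(k,X^{(\cdot)})\|_p\lesssim p\gamma^{-1/2}\operatorname{err}_p(X).$$

For $1<p<2$ the same holds with a factor depending only on $p$ and $\gamma$.

Finally, $\hat X_t-A_t$ and $X_t-A_t$ have the same law, so $\|\hat X-X\|_p\le2\operatorname{err}_p(X)$. Combining these bounds with Lemma 3.2 proves (3) and (4). □

### 3.3. A matching lower bound.

The dependence of (3) on both $p$ and $\gamma$ is optimal.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. For every $p\ge2$ and $\gamma\in(0,1/2]$ there are a filtration and a bounded random schedule $\mathbf s^*$ such that, if an online policy satisfies*

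$$
\|\langle u,\mathbf s-\mathbf s^*\rangle\|_p\le\alpha\operatorname{err}_p\langle u,\mathbf s^*\rangle,\qquad
\|\langle u,\mathbf r-\tilde{\mathbf r}\rangle\|_p\le\beta\operatorname{err}_p\langle u,\mathbf r^*\rangle
$$

*for all $u$, where each $\tilde r_t$ has the law of $r^*_t$, then $\alpha\sqrt\gamma+\beta/\sqrt\gamma\ge cp$.*

Both $\tilde{\mathbf r}=\hat{\mathbf r}$ and $\tilde{\mathbf r}=\mathbf r^*$ are allowed.

*Proof.* Let $L=\lceil p\rceil$, $K=\lfloor\log_2(1/\gamma)\rfloor\ge1$, $T_0=2^{K+L}$ and $T=4T_0$. Take one battery for each dyadic interval $I\subset\{1,\dots,T_0\}$ of length $2,4,\dots,2^L$. Then $\sum_I|I|=LT_0$.

Let $m_I$ be the last period of the first half of $I$, and let $\theta_I$ be independent uniform signs. Set $s_0=0$. Let $r^*_{t,I}=2\theta_I/|I|$ on the first half of $I$, and $r^*_{t,I}=0$ otherwise. Let $\mathcal F_t=\sigma(\theta_I:m_I<t)$. Each sign is thus revealed just after the offline schedule has finished charging.

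Say that $I$ has *class* $0$ at time $t$ if $1\le t-m_I<2|I|$, and class $k\ge1$ if $2^k|I|\le t-m_I<2^{k+1}|I|$. Put $t_k=2^k\lfloor t/2^k\rfloor$. Let $\mathcal A_{t,0}$ be the set of intervals of class $0$, and for $1\le k\le K$ let

$$\mathcal A_{t,k}=\{I:\ 2^{k-1}|I|\le t_k-m_I<2^{k+1}|I|\}.$$

The family $\mathcal A_{t,k}$ contains all intervals of class $k$ and has at most $2^{k+1}L$ members. It is constant on the *block* of $2^k$ periods that share $t_k$. If the family is nonempty, this block lies in $\{1,\dots,T\}$. The first halves of its members lie in the $2^{k+L+2}$ periods before $t_k$.

Each period $t'$ lies in at most four of these first halves. Indeed, at most one interval of each length contains $t'$, and at most three lengths satisfy $2^{k-1}|I|\le t_k-t'<2^{k+2}|I|$. Any further member has $k=0$, $|I|>2(t-t')$ and $m_I\in[t',t)$. There is at most one such member, since $m_I$ is an odd multiple of $|I|/2$.

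We also need an estimate for independent uniform signs $\phi_I$. For $x\in\mathbb R^{\mathcal A_{t,k}}$,

$$\|x\|_{\ell^1}\lesssim2^{k/2}\big(\mathbb E_\phi|\langle\phi,x\rangle|^p\big)^{1/p}.\tag{13}$$

To see this, split the coordinates into $L$ groups of size at most $2^{k+1}$, with signed sums $S_1,\dots,S_L$. Symmetry and Jensen's inequality give $\mathbb E|\sum S_i|^p\ge2^{-L}(\sum\mathbb E|S_i|)^p$. By Khintchine's inequality, the $\ell^1$ norm of group $i$ is $\lesssim2^{k/2}\mathbb E|S_i|$. Since $L\le2p$, (13) follows.

Fix a block with family $\mathcal A$, and consider

$$u=\sum_{I\in\mathcal A}\phi_Ie_I,\qquad v=\sum_{I\in\mathcal A}\phi_I|I|e_I,\qquad A_t=\sum_{I\in\mathcal A}\phi_I\theta_I\mathbf 1\{m_I<t\}.\tag{14}$$

The sequence $A$ is adapted. The sequences $\langle u,\mathbf s^*\rangle-A$ and $\langle v,\mathbf r^*\rangle$ are bounded by 8 and vanish outside $2^{k+L+2}$ periods. So both estimation errors are $\lesssim2^{k/p}$.

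Within the block, $s^*_{t,I}=\theta_I$ and $\tilde r_{t,I}=0$ for $I\in\mathcal A$. Raise the hypotheses to the power $p$, keep only the periods of the block, and average over $\phi$. Then use (13) and Jensen's inequality, and sum over the blocks. This gives

$$
\sum_t\mathbb E\sum_{I\in\mathcal A_{t,k}}|s_{t,I}-\theta_I|\lesssim T\alpha2^{k/2},\qquad
\sum_t\mathbb E\sum_{I\in\mathcal A_{t,k}}|I|\,|r_{t,I}|\lesssim T\beta2^{k/2}.\tag{15}
$$

Since the policy is online, $s_{m_I,I}$ is independent of $\theta_I$, so $\mathbb E|s_{m_I,I}-\theta_I|\ge1$. For each of the $2^K|I|$ periods $t$ at which $I$ has class $K$, it follows that

$$1\le\mathbb E|s_{t,I}-\theta_I|+\sum_{k=0}^K\ \sum_{t':\,I\in\mathcal A_{t',k}}\mathbb E|r_{t',I}|.$$

Multiply by $2^{-K}$ and sum over these $t$ and over $I$. By (15),

$$LT_0\lesssim T\big(\alpha2^{-K/2}+\beta2^{K/2}\big),$$

which is the claim. □

## 4. Applications.

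### 4.1. Dynamic regret under forecast noise.

For the following costs, RARHC is competitive with the optimal multistage stochastic policy even after the offline cost is subtracted from both.

**Corollary 1.** *Let*

$$C(\mathbf s)=\sum_t\Big[\sum_i\varphi_{t,i}(\langle u_i,s_t\rangle)+\sum_j\psi_{t,j}(\langle v_j,r_t\rangle)\Big],$$

*where the finitely many vectors $u_i,v_j$ are fixed and the random functions $\varphi_{t,i},\psi_{t,j}$ have second derivatives in $[1,\kappa]$. Let $\mathbf s^*$ be a square-integrable unconstrained minimizer. With scenario forecasts and $\gamma=1/2$, for every online policy $\mathbf s'$,*

$$\mathbb E[C(\mathbf s^{\mathrm{RARHC}})-C(\mathbf s^*)]\le c_2^2\,\kappa\;\mathbb E[C(\mathbf s')-C(\mathbf s^*)].$$

*Proof.* The gradient of $C$ vanishes at $\mathbf s^*$. So the expected regret of any policy lies between $1/2$ and $\kappa/2$ times

$$\sum_i\|\langle u_i,\mathbf s-\mathbf s^*\rangle\|_2^2+\sum_j\|\langle v_j,\mathbf r-\mathbf r^*\rangle\|_2^2.$$

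Compare term by term, using (4) for RARHC and (2) for $\mathbf s'$. □

The lengths and directions of $u_i,v_j$ are arbitrary. Thus $\kappa$ involves neither the conditioning of the network nor the weight of the switching cost.

### 4.2. Storage sizing.

We return to Problem (1), assumed feasible almost surely. Let $G=\xi_{\max}+\sigma+\pi$, and let $\varrho_i=(\frac1T\sum_t\mathbb E|r^*_{t,i}|^2)^{1/2}$ be the typical offline power of battery $i$.

**Corollary 2.** *Let $\varepsilon,\delta\in(0,1)$. Put $p=\max\{2,\ln(1/\delta)\}$, $\gamma=(\varepsilon/(ec_0p))^2$ and $\alpha=(ec_0p)^2/\varepsilon$. With scenario forecasts, the schedule of RARHC has the following properties.*

*(a) For each battery $i$, the expected fraction of periods with $s_{t,i}\notin[-\alpha C_i,(1+\alpha)C_i]$ is at most $\delta$.*

*(b) For each line $j$, the expected fraction of periods with $|\langle v_j,r_t\rangle+g_{t,j}|>1+\varepsilon$ is at most $\delta$.*

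*(c) $\mathbb E\sum_t[f_t(r_t)-f_t(r_t^*)]\le\varepsilon GT\sum_i\varrho_i$.*

*Proof.* The adapted estimates $0$ and $-g_{t,j}$ show that $\operatorname{err}_p\langle e_i,\mathbf s^*\rangle\le T^{1/p}C_i$ and $\operatorname{err}_p\langle v_j,\mathbf r^*\rangle\le T^{1/p}$. By (3) and Markov's inequality, each of the events $|s_{t,i}-s^*_{t,i}|>\alpha C_i$ and $|\langle v_j,r_t-\hat r_t\rangle|>\varepsilon$ occurs in an expected fraction at most $e^{-p}\le\delta$ of the periods. Since $\hat r_t$ obeys the line limits, (a) and (b) follow.

For (c), note that $\mathbb E[f_t(\hat r_t)-f_t(r_t^*)]=0$ and that $f_t$ is $G$-Lipschitz in each coordinate. The Cauchy–Schwarz inequality and (3) with exponent 2 give

$$\sum_t\mathbb E|r_{t,i}-\hat r_{t,i}|\le2c_0\sqrt\gamma\,T\varrho_i\le\varepsilon T\varrho_i.\qquad\square$$

Storage sized with perfect foresight therefore needs a safety factor $1+2\alpha$ that depends only on the line margin and the reliability target. The enlarged battery starts with an extra reserve $\alpha C_i$. The exceptional periods require backup, whose cost is not included in (c).

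### 4.3. Competitive ratio without forecasts.

Fix a horizon $T$ and two matrices $P,B$ with $n$ columns. An adversary reveals vectors $x_t,y_t$ in period $t$, and the algorithm then chooses $s_t\in\mathbb R^n$. The cost is

$$C(\mathbf s)=\sum_{t=1}^T\Big(\|Ps_t-x_t\|_{\ell^p}^p+\|Br_t-y_t\|_{\ell^p}^p\Big).\tag{16}$$

**Theorem 4.1.** *For $1<p<\infty$ and all $n,T,P,B$, there exists a deterministic online algorithm for (16) with competitive ratio at most $\rho=(1+c_p)^p$. For $p\ge2$, there are $n,T,P,B$ for which every online algorithm, even a randomized one, has ratio at least $(c'p)^p$, where $c'>0$ is absolute.*

*Proof.* Restrict $s_t-s_0$ to the orthogonal complement of $\ker P\cap\ker B$. Then for each input the cost has compact sublevel sets.

Let $\Theta$ be a finite set of inputs, and put any probability distribution on it. Run RARHC with $\gamma=1/2$. Since $x$ is adapted, (4) gives, for each row $P_i$,

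$$\|P_i\mathbf s-x_{\cdot,i}\|_p\le(1+c_p)\|P_i\mathbf s^*-x_{\cdot,i}\|_p.$$

The analogous bound holds for the rows of $B$. Hence $\mathbb E[C(\mathbf s)-\rho C(\mathbf s^*)]\le0$. By convexity, averaging over the seeds gives a deterministic policy with the same property.

Deterministic policies on $\Theta$ form a finite-dimensional affine space, on which the cost of each input is convex. The minimax theorem and the compactness of the sublevel sets give one policy with $C(\mathbf s)\le\rho C(\mathbf s^*)$ for every input in $\Theta$.

To pass to all inputs, extend each input prefix by zeros. The required inequality for that extension confines the decision at the prefix to a nonempty compact set. The product of these sets over all prefixes is compact, and each input imposes a closed condition on it. Any finitely many conditions can be met, by applying the previous paragraph to those inputs together with the zero extensions of their prefixes. So all conditions can be met at once.

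For the lower bound, use the construction of Theorem 3.5 with $K=1$. For each $k\in\{0,1\}$, each block and each sign vector $\phi$ in (14), give $P$ the row $u$ with target $A_t$, and give $B$ the row $v$ with target $0$. Multiply these rows and targets by $2^{-|\mathcal A|/p}$, so that the cost averages over $\phi$.

The schedule $\mathbf s^*$ of that construction satisfies $C(\mathbf s^*)^{1/p}\lesssim T^{1/p}$. If an algorithm has ratio $\rho'$, then (13) and Jensen's inequality give (15) with $\alpha=\beta=(\rho')^{1/p}$. The rest of that proof yields $(\rho')^{1/p}\gtrsim p$. □

## 5. Conclusion and future work.

For lossless storage with scenario forecasts, following the offline optimum in $L^p$, $1<p<\infty$, is harder than estimating it only by a factor depending on $p$. Averaging consecutive plans achieves this once the averaging window grows with the age of the decision. For $p\ge2$ the resulting trade-off between content and power is optimal up to absolute constants.

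Several questions remain. We assumed that scenarios come from the true conditional law, and the effect of a misspecified law is not covered. The algorithm of Theorem 4.1 is only shown to exist, and an efficient one would be valuable. We have not determined the sharp constants for $1<p<2$, nor treated batteries with different leakage rates. Finally, the absolute constants were not optimized, and RARHC has yet to be tested on measured PV and load data.
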